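# Nearest Neighbor Estimators for Smooth Gaussian Fields on a Refining Lattice

Claude

*Autonomous unpublished manuscript*

A smooth, nondegenerate Gaussian field with values in $R^d$ is observed at $n^N$ lattice sites of a fixed cube in $R^N$, where $N>d$. No mixing is available, and the $k$-NN density estimator now estimates the occupation density of the realization. For $k\to\infty$ with $k=o(n^{\min(N,4)})$, we show that the usual nearest neighbor pivot converges stably to an independent standard normal variable if and only if $k=o(n^{N-d})$. At the threshold the limit is an explicit random series, and above it the limit is zero. The proof rests on a central limit theorem for lattice points in thin tubes around random submanifolds of arbitrary codimension.

*Key words and phrases:* random field, nearest neighbor estimator, infill asymptotics, occupation density, lattice points.

## 1. INTRODUCTION

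A spatial survey can be enlarged by covering more ground or by sampling the same ground more finely. Tran and Yakowitz [21] studied the $k$-NN density estimator in the first setting. For stationary mixing fields on $Z^N$ they obtained the normal limit of the independent case, and they illustrated the method on a grid of soil measurements. For such data the plot is often fixed, and refinement is the customary asymptotic scheme in kriging (Stein [20]). We ask what becomes of their limit law when the lattice is refined and the field is smooth. Adjacent observations then have correlation tending to one, and the field may even be determined by its values on any open set.

Let $X$ be a smooth random field on $R^N$ with values in $R^d$. Put $D=N-d$ and assume $D\ge1$. We observe $X$ at the $\hat n=n^N$ sites
$$z_{\mathbf i}=n^{-1}(i_1-\tfrac12,\dots,i_N-\tfrac12),\qquad 1\le i_1,\dots,i_N\le n,$$
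of the cube $T=[0,1]^N$. Fix $x\in R^d$, and let $\Gamma_n$ be the $k$th smallest of the distances $|X(z_{\mathbf i})-x|$. The estimator of Loftsgaarden and Quesenberry [13] is
$$f_n(x)=\frac{k}{\hat n\,c_d\,\Gamma_n^d},\tag{1.1}$$
where $c_d$ is the volume of the unit ball. Its natural target is the density of the values taken over the plot, that is, the occupation density (Geman and Horowitz [7])
$$L(x)=\int_\Sigma dL,\qquad \Sigma=\{z\in T:X(z)=x\}.\tag{1.2}$$
Here $dL$ is $D$-dimensional surface measure divided by $\det(\nabla X\nabla X^{T})^{1/2}$.

Let $\mathcal E$ be the event that $\Sigma$ is nonempty. Let $\mathcal E_0$ be the event that, in addition, $\Sigma$ avoids $\partial T$. We say that $\xi_n\to\xi$ *stably on* $\mathcal E$ if convergence in law holds given each event of positive probability that is determined by $X$ and contained in $\mathcal E$. We write $e(u)=e^{2\pi iu}$ and $\hat F(\tau)=\int F(v)e(-\tau\cdot v)\,dv$. The indicator of the closed unit ball of $R^d$ is $\chi$. The constants $c,C>0$ may change from line to line.

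For independent data, asymptotic normality of (1.1) is due to Moore and Yackel [17]. Later work under dependence, such as El Machkouri [4] on kernel estimators and Gao, Hou, and Lin [5] on nearest neighbor radii, uses mixing. On a fixed domain, Lahiri [12] showed that standard estimators of population quantities are inconsistent. Jacod [11] obtained mixed normal limits for estimators of the local time of a diffusion, where the roughness of the path supplies new randomness at every site. A smooth field has no such source. The closest work for our purposes concerns lattice points in thin annuli, and is discussed in Section 5.

Our main results (Theorems 2.1 and 3.1) concern nondegenerate Gaussian fields with $C^\infty$ paths. Subject to a condition on edge effects that is void for $N\le4$, the normal law survives, with unchanged variance, exactly when $k=o(n^{N-d})$. Proposition 4.1 identifies the limit at the threshold. The normal regime has no counterpart for smooth time series. When $N=d=1$, the sites near level $x$ fill a bounded number of intervals, so their number is known to within $O(1)$.

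## 2. PRELIMINARIES

We use three known results. The first is from Azaïs and Wschebor [1, Propositions 6.5 and 6.11].

LEMMA 2.1. *Let $G$ be a $C^2$ random map from an open subset of $R^m$ to $R^{m'}$, whose values have locally uniformly bounded densities. If $m'>m$, then almost surely $G$ has no zero. If $m'=m$, then almost surely its derivative is nonsingular at every zero.*

The second is Micchelli's formula [16] for Kergin interpolation.

LEMMA 2.2. *For points $z_1,\dots,z_4$, not necessarily distinct, and a $C^3$ function $F$ on a convex set containing them, put*
$$\Pi F(z)=\sum_{j=0}^3\int_{S_j}F^{(j)}(\sigma_1z_1+\dots+\sigma_{j+1}z_{j+1})[z-z_1,\dots,z-z_j]\,d\sigma,$$
*where $S_j$ is the simplex of probability vectors, given mass $1/j!$. Then $\Pi F$ is a polynomial of degree at most three that agrees with $F$ at the four points. It is the Taylor polynomial when the points coincide.*

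The third is the method of stationary phase (Hörmander [9, Theorems 7.7.1 and 7.7.5]).

LEMMA 2.3. *Let $b$ and $\varphi$ range over bounded sets of smooth functions on an open subset of $R^m$, with $\varphi$ real and $b$ supported in a fixed compact set. If $|\nabla\varphi|\ge c$ on the support of $b$, then $\int b\,e(\lambda\varphi)=O(\lambda^{-p})$ for each $p$. If $|\nabla\varphi|+|\det\varphi''|\ge c$ throughout, then*
$$\int b\,e(\lambda\varphi)=\lambda^{-m/2}\sum_{\nabla\varphi=0}\frac{b\,e(\lambda\varphi+\frac18\operatorname{sgn}\varphi'')}{|\det\varphi''|^{1/2}}+O(\lambda^{-m/2-1}).$$
*Here $\operatorname{sgn}$ is the signature. Each estimate involves finitely many derivatives.*

*Assumption 1.* The field $X$ is Gaussian and has $C^\infty$ paths.

*Assumption 2.* $\operatorname{Var}\langle\Lambda,X\rangle>0$ for every nonzero compactly supported $R^d$-valued distribution $\Lambda$.

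*Assumption 3.* $k\to\infty$ and $k=o(\hat n)$.

*Assumption 4.* $k=o(n^4)$.

Assumption 2 gives the law of $X$ full support, so $\mathcal E$ and $\mathcal E_0$ have positive probability. Assumption 4 controls the error of the midpoint rule along $\partial T$. It follows from Assumption 3 when $N\le4$.

Let $H(r)$ be the volume of $\{z\in T:|X(z)-x|\le r\}$. The analogue of the pivot in [21, Theorem 2.1] is
$$A_n=k^{1/2}\Big(\frac{k/\hat n}{H(\Gamma_n)}-1\Big).$$
Throughout, $Z$ is a standard normal variable independent of $X$.

THEOREM 2.1. *Let $N>d$, and let Assumptions 1–4 hold. The following limits hold stably on $\mathcal E$.*

(i) *If $k/n^{N-d}\to0$, then $A_n\to Z$.*

(ii) *If $k/n^{N-d}$ has a finite positive limit, then $A_n\to S$, where the conditional law of $S$ given $X$ is almost surely not standard normal.*

(iii) *If $k/n^{N-d}\to\infty$, then $A_n\to0$.*

*These statements also hold along subsequences. Hence $A_n\to Z$ stably if and only if $k=o(n^{N-d})$. On $\mathcal E_0$, all of this is true without Assumption 4.*

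The Appendix contains the proof.

## 3. ASYMPTOTIC NORMALITY OF $f_n$

THEOREM 3.1. *Let $N>d$, and let Assumptions 1–4 hold. If $k=o(n^{N-d})$, then*
$$k^{1/2}(f_n(x)-L(x))\to L(x)Z\quad\text{stably on }\mathcal E.\tag{3.1}$$
*In cases* (ii) *and* (iii) *of Theorem 2.1, the limit is $L(x)S$ and $0$, respectively, provided that $k=o(\hat n^{4/(4+d)})$.*

*Proof.* Almost surely on $\mathcal E$, the function $L$ is positive and twice continuously differentiable near $x$; see (A.2). Thus $H(r)=c_dr^d(L(x)+O(r^2))$. Tightness of $A_n$ gives $\Gamma_n=O_P((k/\hat n)^{1/d})$, and therefore
$$k^{1/2}\big(f_n(x)/L(x)-1\big)=A_n+O_P\big(k^{1/2}(k/\hat n)^{2/d}\big).$$
The remainder vanishes when $k^{1+d/4}=o(\hat n)$. In case (i) this is automatic, because $k=o(n^{N-d})$ and $k^{d/4}=o(n^d)$. ∎

EXAMPLE 3.1. Let $X$ be a smooth trend plus a stationary Gaussian field. Suppose that the spectral density matrix has all moments finite and is positive definite on a set of positive measure. Assumption 2 holds because $\hat\Lambda$ is entire. This covers fields with independent components of covariance $e^{-|z|^2}$, whose paths are analytic.

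For a scalar field in the plane, (3.1) holds when $k\to\infty$ and $k=o(\hat n^{1/2})$. For a bivariate field in space, where $\Sigma$ is a curve, the range is $k=o(\hat n^{1/3})$.

## 4. THE LIMIT AT THE THRESHOLD

Call $(z,\lambda)$ a *critical pair* if $z\in\Sigma$ is interior to $T$, $\lambda\in R^d$, and $\xi=\nabla X(z)^T\lambda$ is a nonzero integer vector. Thus $\xi$ is normal to $\Sigma$ at $z$. Put
$$\mathbf B(z,\lambda)=\begin{pmatrix}\lambda\cdot\nabla^2X(z)&\nabla X(z)^T\\ \nabla X(z)&0\end{pmatrix},\qquad s=(c_dL(x))^{-1/d}.$$
We shall see that almost surely the critical pairs are countable and all their matrices $\mathbf B$ are nonsingular. Given $X$, attach independent uniform variables $U_z\in[0,1]^N$ to the points $z$ that occur.

PROPOSITION 4.1. *In Theorem 2.1*(ii)*, let $k/n^D\to\rho_0^d$. Then*
$$S=\rho_0^{d/2}s^d\sum_{(z,\lambda)}\frac{\hat\chi(\rho_0s\lambda)}{|\det\mathbf B(z,\lambda)|^{1/2}}\;e\big(\xi\cdot U_z+\tfrac18\operatorname{sgn}\mathbf B(z,\lambda)\big).\tag{4.1}$$
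*The sum is over critical pairs and converges in mean square given $X$.*

This is also proved in the Appendix.

## 5. INTERPRETATION AND RELATED LATTICE POINT PROBLEMS

The sites of the $k$ nearest neighbors lie in a tube around $\Sigma$. Its radius, in lattice spacings, is of order $(k/n^D)^{1/d}$. While the tube is thinner than the spacing, the interval $f_n(x)(1\pm1.96k^{-1/2})$ has the nominal asymptotic coverage for $L(x)$. When the tube is much thicker, the lattice integrates more accurately than a random sample does. The coverage then tends to one, under the conditions of Theorem 3.1.

Bleher and Lebowitz [2] described three corresponding regimes for lattice points in planar annuli of random radius. They obtained limit laws at and above the threshold, in the tradition of Heath-Brown [8], and (4.1) is a series of the same kind. Below the threshold they conjectured a normal law. Hughes and Rudnick [10] proved it for circles, and Wigman [22] for generic ellipses, when the width shrinks more slowly than every power of the radius. Sinai [19] and Major [14] proved Poisson laws for strips of bounded area around certain random curves. For variances in higher dimensions see Colzani, Gariboldi, and Gigante [3], and the survey of Schlie [18].

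These works concern hypersurfaces. Here the codimension is arbitrary, no convexity is assumed, and the radius depends on the realization. On $\mathcal E_0$ the whole range below the threshold is covered. On the other hand, our probabilities are taken over the field, so we prove nothing about an individual surface. We also do not treat fields of low smoothness, or the case $N\le d$.

The proof borrows the product device of McLeish [15]. Step 4 of Lemma A.6 follows the approach of [10]. Kergin interpolation was used to handle colliding points of Gaussian fields by Gass and Stecconi [6].

## APPENDIX

Put $h=(k/\hat n)^{1/d}$ and $\rho=nh$, so that $k=n^D\rho^d$. Fix $p=10N^2$. We regard $X$ as an element of the Sobolev space $\mathcal H=H^K((-1,2)^N;R^d)$. Functions built from $Y\in\mathcal H$ by evaluation and the implicit function theorem will be differentiated a number of times that depends only on $N$. We take $K$ large enough for this and call such functions smooth.

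Suppose that $\zeta=(\zeta_l)$ consists of finitely many orthonormal centered linear functionals of $X$. Then
$$X=X'+\sum_l\zeta_l\phi_l,\qquad \phi_l=E\zeta_lX,\qquad\|\phi_l\|\le C,\tag{A.1}$$
with $X'$ independent of $\zeta$. Integration by parts in $\zeta$ is always performed given $X'$.

*Localization.* Almost surely, $x$ is a regular value of the restriction of $X$ to every open face of $T$, including the interior. To see this, apply Lemma 2.1 to $(X(z)-x,\lambda^T\nabla X(z))$, with $|\lambda|=1$ and the gradient taken along the face.

Fix such a path $X_0$ with $\Sigma\ne\emptyset$, and let $\mathcal U$ be a small open ball around it. Since $\mathcal H$ is separable, it suffices to prove each convergence on some neighborhood of almost every $X_0$.

A *weight* is a nonnegative $C^\infty$ function $\Theta$ on $\mathcal H$, supported in $\mathcal U$, whose derivatives of every order are bounded. Write $E_\Theta\xi=E[\Theta(X)\xi]$. Weights approximate the indicator of any compact subset of $\mathcal U$ boundedly and pointwise. They are therefore dense among the nonnegative functions on $\mathcal U$ in $L^1$ and $L^2$.

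Each point of $\Sigma$ lies in an open face, and $\partial_yX_0$ is invertible there for some $d$ coordinates $y$ along that face. Hence there are finitely many smooth cutoffs $\omega$, with sum one near $\Sigma$, each with a splitting $z=(t,y)$ of the following kind. On the support of $\omega$ we have $y\in(0,1)^d$, and $y\mapsto Y(t,y)$ is a diffeomorphism for $Y\in\mathcal U$. A change of variables gives
$$\int\omega f(Y)\,dy=\int f(u)w(t,u;Y)\,du,\qquad L(u;Y)=\sum_\omega\int_{[0,1]^D}w(t,u;Y)\,dt,\tag{A.2}$$
the latter for $u$ near $x$. Here $w$ is smooth with bounded derivatives. So $L$ is smooth and positive near $(x,X_0)$.

*Reduction to a count.* Fix $a\in R$. Define $r_n=hs_n(Y)$ by $\hat nH(r_n)=k+ak^{1/2}$, that is,
$$\int_{|v|\le s_n}L(x+hv;Y)\,dv=1+ak^{-1/2}.$$
Then $s_n$ is a smooth function of $(h,ak^{-1/2},Y)$. It equals $s(Y)=(c_dL(x;Y))^{-1/d}$ when the first two arguments vanish.

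Let $\nu_1$ be counting measure on the sites, and let $\nu_2$ be $\hat n$ times Lebesgue measure on $T$. Put
$$Z_n(F,\theta)=k^{-1/2}\int\theta\,F\big((X-x)/r_n\big)\,d(\nu_1-\nu_2),\qquad Z_n(F)=Z_n(F,1).$$
The usual inversion, as in [21], gives on $\mathcal U$, for large $n$,
$$\{\hat nH(\Gamma_n)\le k+ak^{1/2}\}=\{Z_n(\chi)\ge-a\}.\tag{A.3}$$
If $Z_n(\chi)$ has the same stable limit $\xi$ for every $a$, then $k^{-1/2}(\hat nH(\Gamma_n)-k)\to-\xi$, and so $A_n\to\xi$.

Call $\psi$ *band-pass* if it is real and $\hat\psi\in C_c^\infty(R^d\setminus\{0\})$. Such functions are dense in real $L^2$.

LEMMA A.1. *Let $\hat G\in L^1\cap L^2$ vanish for $|\tau|\le\delta$. Let $|\theta|\le1$, and let $\nu$ be $\nu_1$ or $\nu_2$. If $\mathcal U$ is small and $n$ is large, then*
$$E_\Theta\Big|\int\theta\,G\Big(\frac{X-x}{r_n}\Big)d\nu\Big|^2\le Ch^d\|G\|_2^2\iint\frac{|\theta(z)|\,d\nu(z)\,d\nu(z')}{(1+\delta|z-z'|/h)^{N+1}},$$
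*with $C$ independent of $G,\theta,\delta$.*

*Proof.* Write $z'=z+|z-z'|v$ with $|v|=1$, and put $Y[z,z']=\int_0^1\partial_vY(z+u(z'-z))\,du$. Then
$$\tau\cdot Y(z)+\tau'\cdot Y(z')=(\tau+\tau')\cdot Y(z')-|z-z'|\,\tau\cdot Y[z,z'].\tag{A.4}$$
Let $\Lambda(Y)$ be this expression divided by $h$, and let $R=(|\tau+\tau'|+|\tau||z-z'|)/h$. Thus $\|\Lambda\|\le CR$.

Let $\Lambda_0$ be the derivative of $s$ at $X_0$. The components of $Y(z')$ and $Y[z,z']$, together with $\Lambda_0$, are linearly independent functionals, even when $z=z'$. Indeed, take a smooth $\beta\ge0$ that vanishes near $z$ and $z'$ but not on all of $\Sigma$. The first $2d$ functionals are independent and annihilate $\beta(X_0-x)$. The functional $\Lambda_0$ does not, since
$$L\big(x;X_0+\varepsilon\beta(X_0-x)\big)=\int_\Sigma(1+\varepsilon\beta)^{-d}dL.$$
By Assumption 2 and compactness in $(z,z',v)$, the residual of $\Lambda(X)$ after regression on $\Lambda_0(X)$ has standard deviation at least $cR$.

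Take the standardized residual as $\zeta$ in (A.1). Then $\Lambda(\phi)\ge cR$ and $\Lambda_0(\phi)=0$. For small $\mathcal U$ and large $n$, the derivative of $s_n$ along $\phi$ is uniformly small. Hence $\Lambda(X-x)/s_n$ has $\zeta$-derivative at least $cR$, and its higher derivatives are $O(R)$. Integration by parts yields
$$|E_\Theta e(\Lambda(X-x)/s_n)|\le C(1+R)^{-p}.$$
For $|\tau|\ge\delta$ this is at most $C(1+|\tau+\tau'|/h)^{-d-1}(1+\delta|z-z'|/h)^{-N-1}$. Fourier inversion and Young's inequality finish the proof. ∎

For $\delta\ge\eta\rho$, with $\eta>0$ fixed, the double integral is at most $C_\eta\int|\theta|\,d\nu$.

LEMMA A.2. *Let $F=\chi-\psi$, where $\psi$ is band-pass, and $\psi=0$ unless $\rho$ is bounded. There are $C,\eta>0$, independent of $\psi$, such that*
$$\limsup E_\Theta Z_n(F)^2\le C\limsup\int_{|\tau|\ge\eta\rho}|\hat F|^2.$$

*Proof.* Let $\kappa$ be an even smooth cutoff with values in $[0,1]$, equal to one for $|\tau|\le1$ and zero for $|\tau|\ge2$. Split $F=F_0+F_1$, where $\hat F_0(\tau)=\hat F(\tau)\kappa(\tau/\eta\rho)$. Lemma A.1 gives $E_\Theta Z_n(F_1)^2\le C\|F_1\|_2^2$. To apply it, approximate $\chi$ boundedly and pointwise by smooth functions supported in a fixed ball, and use Fatou's lemma.

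Now let $f(u)=F_0((u-x)/r_n)$. Then $\|f\|_1\le Ch^d$, and $\hat f$ is supported in $|\tau|\le C\eta n$. Also, $f$ is smaller than every power of $n^{-1}$ for $|u-x|\ge c$. We may therefore insert the cutoffs of (A.2).

Apply Poisson summation in $y$. For small $\eta$ and $m\in Z^d\setminus\{0\}$, the phase $\tau\cdot Y-nm\cdot y$ has gradient at least $cn|m|$ in length. By Lemma 2.3, the nonzero frequencies contribute $o(1)$ in total. What remains is the error of the midpoint rule for $t\mapsto\hat n\int f(u)w(t,u;Y)\,du$, whose derivatives are $O(k)$. Thus
$$Z_n(F_0)=O(k^{1/2}n^{-2})+o(1)$$
uniformly on $\mathcal U$, and Assumption 4 applies.

If $\Sigma$ avoids $\partial T$, we may take $w$ compactly supported in the open cube. Then $n^{-2}$ improves to $n^{-p}$, and Assumption 4 is not needed. It is used nowhere else in the Appendix. ∎

*Proof of Theorem 2.1*(iii). Here $\rho\to\infty$. Apply Lemma A.2 with $\psi=0$, and then (A.3). ∎

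LEMMA A.3. *Let $o,o'\in R^N$ be orthonormal. The probability that $X\in\mathcal U$ and that both vectors lie within $\delta$ of the normal space at a single point of $\Sigma$ is at most $C\delta$, uniformly in $o,o'$.*

*Proof.* We may assume that $\delta$ is small. On this event the vector
$$\big(X(z)-x,\ \nabla X(z)^T\lambda-o,\ \nabla X(z)^T\lambda'-o'\big)\in R^{d+2N}$$
is $O(\delta)$ on a ball of radius $\delta$ in the variables $(z,\lambda,\lambda')\in R^{N+2d}$. This ball lies in a fixed compact set on which $\lambda,\lambda'$ are linearly independent. On that set the vector has a bounded density. Markov's inequality for the volume of the set where it is $O(\delta)$ bounds the probability by $C\delta^{d+2N}/\delta^{N+2d}=C\delta^D$. ∎

*Proof of Proposition 4.1 and Theorem 2.1*(ii). For each integer $\xi\ne0$, apply Lemma 2.1 to $(\nabla X(z)^T\lambda-\xi,\,X(z)-x)$ on $\lambda\ne0$. This shows that critical pairs are almost surely nondegenerate, and hence isolated. By Lemma A.3, the integer normals at any one point are almost surely parallel.

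Let $\psi$ be band-pass, and let $\theta$ be smooth and supported in the interior of $T$. Write $\mathbf 1=(1,\dots,1)$. Poisson summation and Fourier inversion give
$$Z_n(\psi,\theta)=\frac{n^N(nr_n)^d}{k^{1/2}}\sum_{\xi\ne0}\iint\theta(z)\hat\psi(nr_n\lambda)\,e\big(n\lambda\cdot(X(z)-x)-\xi\cdot(nz+\tfrac12\mathbf 1)\big)\,dz\,d\lambda.$$
Apply Lemma 2.3 for each path, noting that $nr_n\to\rho_0s$. The large $\xi$ are negligible in total. Up to $o(1)$ we obtain the finite sum $S(\psi,\theta)$, defined by (4.1) with $\theta(z)\hat\psi$ in place of $\hat\chi$, evaluated at $U_z=-nz-\frac12\mathbf 1$.

Near almost every path, the finitely many points $z_j$ involved move smoothly with the field. Let $\xi_j=\nabla X(z_j)^T\lambda_j$ be their primitive integer normals. The derivative of $\xi_j\cdot z_j$ in the direction $\phi$ is $-\lambda_j\cdot\phi(z_j)$, and these functionals are linearly independent. Use them to form $\zeta$ in (A.1). Then $\zeta\mapsto(\xi_j\cdot z_j)_j$ is a local diffeomorphism, so this vector has locally an absolutely continuous law. By the Riemann–Lebesgue lemma, the numbers $n\xi_j\cdot z_j$ modulo one converge stably to independent uniform variables. Hence $Z_n(\psi,\theta)\to S(\psi,\theta)$ stably.

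Choose $\hat\psi_l=\hat\chi\beta_l$, with even cutoffs $0\le\beta_l\uparrow1$ on $R^d\setminus\{0\}$. Then choose $0\le\theta_l\uparrow1$ sufficiently fast. Lemma A.2, and Lemma A.1 applied with $1-\theta_l$, give
$$\lim_l\limsup_nE_\Theta\big(Z_n(\chi)-Z_n(\psi_l,\theta_l)\big)^2=0.$$
Together with Fatou's lemma, they also bound $E_\Theta S(\psi_l,\theta_l)^2$ uniformly in $l$. The terms of (4.1) are orthogonal given $X$. By monotone convergence, their coefficients are almost surely square summable. Thus $Z_n(\chi)\to S$ stably, and (A.3) applies.

Given $X$, write $S=\sum_zS_z$, a sum of independent centered variables. The coefficient at $(z,j\lambda)$ is $O(|j|^{-(d+1)/2-D/2})$, which is summable since $N\ge2$. Each $S_z$ is therefore bounded. If $S$ were standard normal, Cramér's decomposition theorem would make every $S_z$ normal or constant, hence zero. This is a contradiction. ∎

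From now on $\rho\to0$, and $M=1/\rho$. For band-pass $\psi$ and real continuous $\theta$, put
$$W_n(\psi,\theta)=k^{-1/2}\sum_{\mathbf i}\theta(z_{\mathbf i})\psi\Big(\frac{X(z_{\mathbf i})-x}{h}\Big),\qquad V(\psi,\theta)=\|\psi\|_2^2\int_\Sigma\theta^2\,dL.$$

LEMMA A.4. *Let $\theta_1,\dots,\theta_q$ have disjoint supports. Put $W_j=W_n(\psi_j,\theta_j)$ and $V_j=V(\psi_j,\theta_j)$, and let $\epsilon_j\in\{1,2\}$. Then $E_\Theta\prod W_j^{\epsilon_j}$ tends to $E_\Theta\prod V_j$ if all $\epsilon_j=2$, and to zero otherwise.*

*Proof.* Let $z_j,z_j'$ lie in the support of $\theta_j$, and put $G=\sum_j(\tau_j\cdot X(z_j)+\tau_j'\cdot X(z_j'))$. By (A.4), Assumption 2, and compactness, the standard deviation of $G$ is at least $c\sum_j(|\tau_j+\tau_j'|+|\tau_j||z_j-z_j'|)$. Integrating by parts in the standardized $G$ gives, for every $m$,
$$|E_\Theta e(G)|\le C_m\prod_j\big(1+|\tau_j+\tau_j'|+|\tau_j||z_j-z_j'|\big)^{-m}.\tag{A.5}$$

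Split each $W_j^2$ into its diagonal and off-diagonal sums, expand the product, and use Fourier inversion. By (A.5), each resulting term is bounded by a product with one factor for each $j$. A first power contributes $O(\hat nh^m)=o(1)$. A diagonal sum contributes $O(k^{-1}\hat nh^d)=O(1)$. An off-diagonal sum contributes at most
$$Ck^{-1}\hat nh^d\sum_{u\in Z^N\setminus\{0\}}(|u|/\rho)^{-N-1}=o(1).$$

Only the product of diagonal sums can survive. In its Fourier representation, (A.5) and dominated convergence allow us to replace the Riemann sums by integrals. The result is
$$E_\Theta\prod_jh^{-d}\int_T\theta_j^2\,\psi_j^2((X-x)/h)\,dz,$$
which tends to $E_\Theta\prod V_j$ by the change of variables (A.2). ∎

The next lemma is the arithmetic part of the argument. Fix $C_0\ge1$. Call $(m,u)\in Z^3\times Z^3$ a *solution* if $|m_1|,|m_2|,|m_3|$, and $|m_1+m_2+m_3|$ lie in $[M/C_0,C_0M]$, and
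$$\max|u_\alpha|\le J,\qquad\sum m_\alpha u_\alpha=0,\qquad\Big|\sum m_\alpha u_\alpha^2\Big|\le n.$$

LEMMA A.5. *Let $2\le J\le n$ and $J^*=J+(n/M)\log n$. Each $m$ belongs to at most $CJ^*$ solutions. There are at most $CM^2J^*$ solutions with $u\ne0$.*

*Proof.* Write $m^0,u^0$ for the primitive vectors in the directions of $m,u$. We use one fact about planar lattices. If a convex set contains three noncollinear lattice points, then its number of lattice points is at most six times its area divided by the determinant. This follows by triangulating their convex hull.

First fix $m$. The lattice $Z^3\cap m^\perp$ has determinant $|m^0|$. The form $\sum m_\alpha u_\alpha^2$ on $m^\perp$ has determinant $m_1m_2m_3(m_1+m_2+m_3)/|m|^2$. Its eigenvalues $\lambda_1,\lambda_2$ therefore both have absolute value comparable to $M$. In orthonormal eigencoordinates put
$$v_\pm=|\lambda_1/M|^{1/2}v_1\pm|\lambda_2/M|^{1/2}v_2.$$
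Every solution has $|v_+v_-|\le n/M$. So the solutions with $R\le|u|<2R$ lie in the two convex sets $\{|u|\le2R,\ |v_\pm|\le Cn/(MR)\}$, each of area at most $Cn/M$.

Either such a set has at most $Cn/(M|m^0|)$ lattice points, or its nonzero lattice points are at most $4R/|u^0|$ multiples of one vector $u^0$. Summing over dyadic $R$ proves the first assertion. It also bounds the number of solutions with $|u^0|\ge|m^0|$ by $CJ^*/|m^0|$. These solutions total at most $CM^2J^*$, because
$$\sum_m|m^0|^{-1}\le C\sum_{l\ge1}(M/l)^3(l/M)\le CM^2.$$

It remains to count solutions with $|u^0|<|m^0|$. Now fix $u=lu^0$, and put $\Delta(u)=|u\times(u_1^2,u_2^2,u_3^2)|$. If $\Delta(u)=0$, the nonzero coordinates of $u$ are equal. There are $O(J)$ such vectors, each with $O(M^2)$ choices of $m$.

Otherwise $m$ lies in a symmetric convex subset of $u^\perp$ of area at most $CMn|u|/\Delta(u)$. If its lattice points are collinear, at most $CM/|u^0|$ of them satisfy $|m^0|>|u^0|$. These cases total at most
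$$C\sum_{|u^0|\le CM}JM|u^0|^{-2}\le CJM^2.$$

If they are not collinear, they number at most $CMn/(l^2\Delta(u^0))$. To sum this, consider $v\in Z^3$ with $|v_1|$ largest, and put $\delta_\alpha=\min(|v_\alpha|,|v_\alpha-v_1|)$. Then
$$\Delta(v)\ge\max_{\alpha=2,3}|v_1v_\alpha(v_\alpha-v_1)|\ge\tfrac12v_1^2\max(\delta_2,\delta_3).$$
The sum of $1/\Delta(v)$ over $v_2,v_3$ with $\Delta(v)\ne0$ is thus $O(1/|v_1|)$. These cases total $O(Mn\log n)$, as required. ∎

*Charts.* Now let $z=(t,y)$, where $y$ consists of the last $d$ coordinates. Call an interior point $z_0=(t_0,y_0)$ of $\Sigma$ *good* if two conditions hold. First, $\partial_yX_0(z_0)$ is invertible, so that $\Sigma$ is locally a graph $y=g(t)$. Second, with $Q_\mu=\mu\cdot g''(t_0)$, the polynomial $\mu\mapsto\det Q_\mu$ on $R^d$ is not identically zero.

Almost surely, $dL$-almost every point is good. Indeed, at a bad interior point $(\nabla X,\nabla^2X)$ lies in a fixed proper algebraic set. For a bounded continuous function $\beta\ge0$ of these derivatives, Fatou's lemma applied to the sets $\{|X-x|\le\varepsilon\}$ gives
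$$E\int_\Sigma\beta\,dL\le\int_Tp_z(x)\,E[\beta\mid X(z)=x]\,dz,$$
where $p_z$ is the density of $X(z)$. Let $\beta$ decrease to the indicator of the algebraic set. The right side tends to zero by Assumption 2.

A band-pass $\psi$ is *admissible* at a good point $z_0$ if $\partial_yX_0(z_0)^T\operatorname{supp}\hat\psi$ has a compact symmetric neighborhood $\mathcal K$ on which $\mu_1\cdots\mu_d\det Q_\mu\ne0$. Only a closed null set of frequencies is excluded, so admissible functions are dense in real $L^2$.

A *chart* consists of such a $\psi$, a closed cube $B$ near $t_0$, and a smooth cutoff $\omega(t,y)=\omega_0(y-g(t))$. Here $0\le\omega_0\le1$, with $\omega_0=1$ near zero. The *tube* of the chart is the support of $\omega$ over $B$. We take the tube close to $z_0$ and then take $\mathcal U$ small, so that the following hold for all $Y\in\mathcal U$.

(a) The equation $Y(t,y)=u$ has a smooth solution $y(t,u;Y)$ for $t\in B$ and $|u-x|<c$, and these solutions cover the tube. On the graph of $g_Y=y(\cdot,x;Y)$ we have $\omega=1$.

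(b) On the tube, $(\partial_yY)^T\operatorname{supp}\hat\psi$ is at distance at least $c$ from the complement of $\mathcal K$.

(c) $\|Q_\mu^{-1}(\mu\cdot g_Y''(t))-I\|\le\frac12$ for $t\in B$ and $\mu\in\mathcal K$.

(d) Let $\zeta$ in (A.1) be an orthonormal basis for the centered derivatives of $X$ at $z_0$ of orders zero to three. For any four nodes in the tube, the $\Pi\phi_l$ form a basis of the $R^d$-valued polynomials of degree at most three, with uniformly bounded inverse matrix.

All four follow by continuity. For (d), Assumption 2 gives the assertion when all the nodes equal $z_0$.

LEMMA A.6. *In a chart, let $0\le\vartheta\le1$ be smooth and supported in the interior of a subcube of $B$ of side at most $b\le1$. Then*
$$\limsup E_\Theta W_n(\psi,\vartheta\omega)^4\le Cb^{2D},$$
*where $C$ does not depend on $b$ or $\vartheta$.*

*Proof. Step 1: summation across the tube.* Apply Poisson summation in $y$. If $\rho m\notin\mathcal K$, then by (b) the phase $\tau\cdot Y/h-nm\cdot y$ has gradient of length at least $c(h^{-1}+n|m|)$ for $\tau\in\operatorname{supp}\hat\psi$. Its higher derivatives are $O(h^{-1})$. These frequencies therefore contribute $o(1)$ in total.

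For the other frequencies, substitute $Y(t,y)=x+hv$. Uniformly on $\mathcal U$, we obtain $W_n(\psi,\vartheta\omega)=\tilde W+o(1)$, where
$$\tilde W=k^{-1/2}\rho^d\sum_{\rho m\in\mathcal K}\ \sum_t(-1)^{m\cdot\mathbf 1}\vartheta(t)\,G_n(t,\rho m;X)\,e(-nm\cdot g_X(t)).\tag{A.6}$$
Here $t$ runs over the projected sites, and, with $w$ as in (A.2),
$$G_n(t,\mu;Y)=\int\psi(v)\,w(t,x+hv;Y)\,e\Big(-\mu\cdot\int_0^1\partial_uy(t,x+\sigma hv;Y)v\,d\sigma\Big)dv.$$
The derivatives of $G_n$ in $(t,Y)$ are bounded uniformly in $n$ and $\mu\in\mathcal K$. The sum $\tilde W$ is real, since the terms for $m$ and $-m$ are conjugate.

*Step 2: moving four points of the surface.* Fix $t_1,\dots,t_4\in B$. Let $P:R^D\to R^d$ be a polynomial of degree at most three with bounded coefficients. Using the nodes $(t_\alpha,g_Y(t_\alpha))$, define $v(Y)$ by
$$\sum_lv_l\,\Pi\phi_l=-\Pi\big((\partial_yY)P\big).$$
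By (d) and Lemma 2.2, $v$ and its derivatives are bounded uniformly in the $t_\alpha$, even when these collide. The derivative of $g_Y(t)$ in a direction $\phi$ is $-(\partial_yY)^{-1}\phi$, evaluated on the graph. Hence
$$(v\cdot\nabla_\zeta)\,g_X(t_\alpha)=P(t_\alpha),\qquad\alpha=1,\dots,4.\tag{A.7}$$
Let $F$ be supported in $\mathcal U$, with $p$ bounded derivatives. Integrating by parts $p$ times along $v$ gives
$$\Big|E\,F(X)\,e\Big(-n\sum m_\alpha\cdot g_X(t_\alpha)\Big)\Big|\le C\|F\|_{C^p}\Big(1+n\Big|\sum m_\alpha\cdot P(t_\alpha)\Big|\Big)^{-p}.\tag{A.8}$$

*Step 3: the case $M>\log^2n$.* Write the projected sites as $t=t_*+j/n$, with $j\in Z^D\cap[0,J]^D$ and $J=bn$. Put
$$\Phi(m,j)=\big(m,\ (j_\beta m)_{\beta\le D},\ (j_\beta^2m/n)_{\beta\le D}\big).$$
Expand $\tilde W^4$. In (A.8), let $P$ be a coordinate vector times $1$, $(t-t_*)_\beta$, or $(t-t_*)_\beta^2$. We obtain
$$E_\Theta\tilde W^4\le Ck^{-2}\rho^{4d}\sum\Big(1+\Big|\sum_{\alpha=1}^4\Phi(m_\alpha,j_\alpha)\Big|\Big)^{-p}.$$

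For an integer vector $q$, let $\nu(q)$ count the pairs for which $\Phi(m_1,j_1)+\Phi(m_2,j_2)$ lies in the half-open unit cube at $q$. Since $\Phi$ is odd in $m$, the last sum is at most
$$C\sum_{q,q'}\nu(q)\nu(q')(1+|q-q'|)^{-p}\le C\sum_q\nu(q)^2\le C\mathcal N.$$
Here $\mathcal N$ counts the quadruples for which $\sum m_\alpha=0$, and for every $\beta$,
$$\sum_\alpha j_{\alpha\beta}m_\alpha=0,\qquad\Big|\sum_\alpha j_{\alpha\beta}^2m_\alpha\Big|_\infty\le n.$$

These conditions are invariant under a common translation of the $j_\alpha$. Fix $j_4$ and subtract it. Taking coordinates produces vectors $m^1,\dots,m^d$ and $u^1,\dots,u^D$ in $Z^3$. Every pair $(m^\gamma,u^\beta)$ is a solution in the sense of Lemma A.5, because no coordinate vanishes on $\mathcal K$.

If all $u^\beta$ are zero, there are $O(M^{3d})$ choices. Otherwise suppose that $u^1\ne0$. There are $O(M^2J^*)$ choices of $(m^1,u^1)$. Each further $m^\gamma$ is orthogonal to $u^1$ and has $O(M^2)$ choices. Each further $u^\beta$ has $O(J^*)$ choices. Since $J^*\le2J$ for large $n$,
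$$E_\Theta\tilde W^4\le Ck^{-2}\rho^{4d}J^D(M^{3d}+M^{2d}J^D)=C(b^D/k+b^{2D}).$$

*Step 4: the case $M\le\log^2n$.* Apply Poisson summation in $t$ to (A.6), with dual variable $l$, and put $\xi=(l,m)$. The terms with $|\xi|>CM$ are negligible in total. By (c), the function $l\cdot t+m\cdot g_Y(t)$ has at most one critical point $t_\xi$ in $B$. Let $\Psi_\xi(Y)$ be its critical value. Lemma 2.3, with large parameter $nM$, gives
$$\tilde W=M^{-N/2}\sum_{|\xi|\le CM}a_\xi(X)\,e(-n\Psi_\xi(X))+o(1).$$
The amplitude $a_\xi$ is smooth, and vanishes unless $\rho m\in\mathcal K$ and $t_\xi\in\operatorname{supp}\vartheta$. It is bounded independently of $\vartheta$. Its derivatives are bounded for fixed $\vartheta$. For each $Y$, at most $CM^d(1+bM)^D$ amplitudes are nonzero.

Expand the fourth power, and sort $\xi_1,\dots,\xi_4$ into groups of parallel vectors. Call the quadruple *resonant* if every group has sum zero. It then consists of two opposite pairs, or of four parallel vectors with sum zero. The latter number at most $C\sum_{0<|\xi|\le CM}(M/|\xi|)^3\le CM^{N+1}$. So the resonant quadruples contribute at most
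$$CM^{-2N}\big(M^{2d}(1+bM)^{2D}+M^{N+1}\big)=Cb^{2D}+o(1).$$

Consider a nonresonant quadruple. Put $\Psi=\sum\Psi_{\xi_\alpha}$, $F=\Theta\prod a_{\xi_\alpha}$, and $\delta=n^{-1/7}$. Parallel vectors have the same critical point. Suppose that two nonparallel vectors have critical points within $\delta$. Their exterior product has length at least one, so an orthonormal basis of their span lies within $CM^2\delta$ of one normal space. By Lemma A.3, this has probability $O(M^2\delta)$.

Outside this event, the critical points of distinct groups are $\delta$-separated wherever $F\ne0$. Some group has a nonzero sum, and hence a nonzero sum of its $m_\alpha$. A product of at most three linear factors vanishing at the other critical points gives a polynomial $P$ with $|\sum m_\alpha\cdot P(t_{\xi_\alpha})|\ge c\delta^3$. A critical value may be differentiated with the critical point held fixed. Thus (A.7) gives $|\nabla_\zeta\Psi|\ge c\delta^3$.

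The second derivatives of $\Psi$ are $O(M)$. Cut off smoothly the region where $|\nabla_\zeta\Psi|<c\delta^3$, and integrate by parts once on the rest. We find
$$|E\,F\,e(-n\Psi)|\le C_\vartheta\big(M^2\delta+Mn^{-1}\delta^{-6}\big)\le C_\vartheta M^2n^{-1/7}.$$
There are $O(M^{4N})$ quadruples, so these terms total $o(1)$. ∎

*Proof of Theorem 2.1*(i). Let $\psi$ be band-pass. Put $\psi^s=\psi(\cdot/s)$, $W_n^*=W_n(\psi^{s_n},1)$, and $\sigma^2=\|\psi\|_2^2/c_d$. Lemma A.1 with $\nu_2$ gives $E_\Theta(W_n^*-Z_n(\psi))^2=O(\rho^N)$. In view of Lemma A.2, (A.3), and $\|\chi\|_2^2=c_d$, it suffices to prove that $W_n^*\to\sigma Z$ stably.

Since $\psi$ may be multiplied by any constant, we need only show that every weak $L^2$ limit point $\Xi$ of $e^{iW_n^*}$ equals $e^{-\sigma^2/2}$. Fix $\varepsilon>0$. We show that almost every path has a neighborhood on which $|\Xi-e^{-\sigma^2/2}|\le\varepsilon$ almost surely. Call the path $X_0$ and the neighborhood $\mathcal U$ again.

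Let $\delta>0$ be small, and let $s_0=s(X_0)$. For small $\mathcal U$ and large $n$ we have $|s_n-s_0|\le\delta$, so that
$$\big(W_n^*-W_n(\psi^{s_0},1)\big)^2\le\delta\int_{|s-s_0|\le\delta}W_n(\partial_s\psi^s,1)^2\,ds.\tag{A.9}$$

At each good point choose an admissible function within $\delta$ of $\psi^{s_0}$ in $L^2$. Countably many of the resulting graph patches cover the good points. Exhausting them in turn by graphs over cubes, we obtain finitely many charts, with disjoint tubes, that carry all but $\delta$ of the measure $dL$. Shrink $\mathcal U$ so that this remains true with $2\delta$ throughout $\mathcal U$.

For small $b$, cut the base cubes into subcubes of side between $b/2$ and $b$. Choose a cutoff $\vartheta$ in each, equal to one on nearly all of the subcube. This gives $O(b^{-D})$ functions $\theta_j=\vartheta\omega$ with disjoint supports, each with the admissible function $\psi_j$ of its chart. We arrange that $\sum\theta_j=1$ outside a set of $dL$-measure at most $3\delta$, for all $Y\in\mathcal U$.

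With the notation of Lemma A.4, put $S_n=\sum W_j$ and $V=\sum V_j$. Then
$$W_n(\psi^{s_0},1)-S_n=W_n\Big(\psi^{s_0},1-\sum\theta_j\Big)+\sum W_n(\psi^{s_0}-\psi_j,\theta_j).$$
Apply Lemma A.4 here and in (A.9), where its bounds are uniform in $s$. We get
$$\limsup E_\Theta(W_n^*-S_n)^2\le C_1\delta\,E\Theta(X),\qquad|V-\sigma^2|\le C_1\delta\ \text{ on }\mathcal U.\tag{A.10}$$
The constant $C_1$ depends only on $\psi$ and $X_0$.

By Lemmas A.4 and A.6, $W_j^2\to V_j$ weakly in $L^2(\Theta\,dP)$. For $j\ne l$, it follows that $E_\Theta(W_j^2-V_j)(W_l^2-V_l)\to0$. Lemma A.6 now yields
$$\limsup E_\Theta\Big(\sum W_j^2-V\Big)^2\le Cb^D,\qquad\limsup\sum E_\Theta|W_j|^3\le Cb^{D/2}.\tag{A.11}$$

Let $T_n=\prod(1+iW_j)$. By Lemma A.4,
$$E_\Theta|T_n|^2\to E_\Theta\prod(1+V_j)\le E_\Theta e^V,$$
which is bounded uniformly in $b$. The same lemma, applied to products of weights, shows that $T_n\to1$ weakly in $L^2(\Theta\,dP)$. Hence $E_\Theta T_ne^{-V/2}\to E_\Theta e^{-V/2}$.

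When all $|W_j|$ are small,
$$T_ne^{-V/2}=e^{iS_n}\exp\Big(\tfrac12\Big(\sum W_j^2-V\Big)+O\Big(\sum|W_j|^3\Big)\Big).$$
By (A.11) and the uniform $L^2$ bound on $T_n$,
$$\lim_{b\to0}\limsup_nE_\Theta\big|e^{iS_n}-T_ne^{-V/2}\big|=0.$$
Combining this with (A.10) gives
$$\big|E_\Theta(\Xi-e^{-\sigma^2/2})\big|\le\big((C_1\delta)^{1/2}+C_1\delta\big)E\Theta(X)$$
for every weight. If $\delta$ was chosen small enough, the density of weights gives $|\Xi-e^{-\sigma^2/2}|\le\varepsilon$ almost surely on $\mathcal U$. Countably many such neighborhoods cover almost all paths, and $\varepsilon$ is arbitrary. ∎
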